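\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\gps}{\gamma_{\mathrm{ps}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

\title{Clustering Two Markov Chains Is NP-Hard Below the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms that cluster a mixture of Markov chains under ergodicity and separation assumptions need trajectories longer than the mixing time. We show that this requirement can be purely computational, already for two chains. We construct well-separated pairs of stationary chains on $S$ states for which maximum likelihood attains any prescribed constant error from polynomially many trajectories of length four. Unless $\NP=\RP$, no polynomial-time algorithm beats random guessing on these pairs by a prescribed constant until the length is of the order of the mixing time, which can exceed $S^{0.99}$. The same construction gives a universality theorem: up to relabelling, the two-chain mixtures with a given trajectory law can form any compact real algebraic set defined over $\mathbb{Q}$. Consequently, deciding identifiability is complete for the universal theory of the reals, and an identifiable, well-separated mixture can have doubly exponential local sample complexity.
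\end{abstract}

\section{INTRODUCTION}

For the classical families of finite mixtures, fixing the number of components makes learning tractable. Mixtures of a constant number of Gaussians \citep{moitra2010} or of discrete product distributions \citep{feldman2008} can be fitted in polynomial time. It is natural to expect the same when each observation is a trajectory.

In a \textbf{mixture of Markov chains (MMC)}, we observe $T$ trajectories of length $H$ on $S$ states. Each is drawn from one of $K$ unknown chains, and we want to know which trajectories share a chain. Two kinds of guarantees are available. Algebraic methods recover the chains from trajectories of length three, under rank conditions \citep{gupta2016,spaeh2023}. Clustering methods assume ergodicity and separation instead, and need long trajectories. The algorithm of \citet{kausik2023} needs $H$ to exceed the mixing time $\tmix$. That of \citet{lee2026} has a nearly optimal error rate once $H=\widetilde\Omega(\gps^{-1}(S^2\vee\pi_{\min}^{-1}))$, where $\gps$ is the pseudo-spectral gap and other factors are omitted.

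\citet{lee2026} also prove an instance-specific lower bound: error $\varepsilon$ requires $H\cD\gtrsim\log(1/\varepsilon)$, where $\cD$ is a weighted KL divergence between the kernels. The mixing time does not appear in it. They suggest that this bound is loose because it treats the kernels as known, and they leave open how much is lost by not knowing them. This raises two questions. \emph{(i) When short trajectories contain enough information to cluster, can the clusters be found in polynomial time?} \emph{(ii) How complicated can the set of mixtures that explain the data be?}

\paragraph{Contributions.}
We answer both questions for $K=2$. Our chains have equal weights, start from a common stationary distribution, and satisfy the regularity and separation assumptions of \citet{lee2026} and \citet{kausik2023} with constant parameters.
\emph{(a)} We prove a statistical--computational gap in the trajectory length (Theorem~\ref{thm:gap}). On one family of instances, $H=4$ suffices for maximum likelihood, while efficient algorithms need $H\gtrsim\tmix$ even for weak recovery. The second bound is tight up to logarithmic factors, and its only assumption is $\NP\neq\RP$.
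\emph{(b)} We prove that the set of mixtures with a given trajectory law is universal (Theorem~\ref{thm:univ}). This determines the complexity of fitting a mixture and of deciding identifiability (Corollary~\ref{cor:etr}).
\emph{(c)} We show that not knowing the kernels can cost doubly exponentially many trajectories, even for identifiable mixtures (Theorem~\ref{thm:slow}).
To our knowledge, no computational lower bound was known for an MMC with a bounded number of chains.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and identify the signs $\pm$ with $\pm1$. The symbols $O,\lesssim,\asymp$ hide absolute constants, or constants depending on $\varepsilon$ when this is shown as a subscript. The class $\exists\R\supseteq\NP$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. Their complements form $\forall\R$.

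\section{PROBLEM SETTING}

\paragraph{Mixtures of Two Chains.}
A \emph{model} on a state space $\cS$ of size $S$ is a tuple $\Phi=(a_+,a_-,P_+,P_-)$. Here $P_\pm$ are stochastic matrices, and $a_\ell(s)$ is the probability that the label is $\ell$ and the first state is $s$. Put
\[
Q^\Phi_{H,\ell}(s_1,\dots,s_H)=a_\ell(s_1)\prod_{h=1}^{H-1}P_\ell(s_h,s_{h+1}),
\qquad Q_H^\Phi=Q^\Phi_{H,+}+Q^\Phi_{H,-}.
\]
The model is \emph{stationary} if $a_\ell P_\ell=a_\ell$ for both labels. Exchanging the labels gives a model $\overline\Phi$. The \emph{fibre} of a law $Q$ on $\cS^H$ is the set of all models with $Q^\Phi_H=Q$, with no restriction on weights, supports or initial distributions. We call $\Phi$ \emph{identifiable at length $H$} if the fibre of $Q_H^\Phi$ is $\{\Phi,\overline\Phi\}$.

\begin{definition}[Regular Models]
A model is \emph{$(c,L)$-regular} if the following hold.
\begin{enumerate}
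\item[(R1)] The chains are irreducible and aperiodic with the same stationary distribution $\pi$. Moreover $a_\pm=\pi/2$ and $\pi_{\min}\ge c/S$.
\item[(R2)] $cP_+\le P_-\le P_+/c$ entrywise.
\item[(R3)] Both $\cD_\pi:=\min_\ell\sum_s\pi(s)\mathrm{KL}(P_\ell(s,\cdot),P_{-\ell}(s,\cdot))$ and $\Delta_W^2:=\sum_s\pi(s)\|P_+(s,\cdot)-P_-(s,\cdot)\|_2^2$ are at least $1$. Some state has $\pi(s)\ge c$ and $\|P_+(s,\cdot)-P_-(s,\cdot)\|_2\ge1$.
\item[(R4)] Both total variation mixing times lie in $[L,L/c]$.
\end{enumerate}
\end{definition}

Conditions (R1) and (R2) give the $\eta$-regularity of \citet{lee2026} with $\eta_\pi=1$ and $\eta_p=1/c$, ratios being taken on the common support. Condition (R3) makes all three separation gaps considered there constant. Condition (R4) implies $\gps\ge c/(2L)$, because $\gps\ge1/(2\tmix)$ \citep[Proposition 3.4]{paulin2015}.

\paragraph{Learner's Objective.}
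The pairs $(f(t),\cT_t)$ of label and trajectory, $t\in[T]$, are drawn independently from the model. The learner sees the trajectories and returns $\widehat f:[T]\to\{\pm\}$. Its \emph{risk} is
\[
R=\frac1T\,\E\Big[\min_{\sigma=\pm}\#\{t:\widehat f(t)\ne\sigma f(t)\}\Big].
\]
Every learner has $R\le1/2$. \emph{Maximum likelihood clustering} over a class of models chooses $\widehat\Phi$ in the class to maximize $\prod_tQ_H^{\widehat\Phi}(\cT_t)$. It then gives $\cT_t$ a label $\ell$ maximizing $Q^{\widehat\Phi}_{H,\ell}(\cT_t)$.

\section{FUNDAMENTAL LOWER BOUNDS}

\begin{theorem}[Gap in the Trajectory Length]\label{thm:gap}
Fix a rational $\varepsilon\in(0,1/4)$ and let $N$ be the least power of two with $N\ge4/\varepsilon^2$. There are $c\asymp\varepsilon^4$ and families $\cC_L$, $L\ge2$, of $(c,L)$-regular models with the following properties.
\begin{enumerate}
\item[(a)] Let $\Phi\in\cC_L$, $H\ge4$ and $T\ge(SH/\varepsilon)^{C}$, where $C$ is an absolute constant. Maximum likelihood clustering over all stationary models has risk at most $\varepsilon$. If $H\ge L+2$, so does maximum likelihood clustering over all models.
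\item[(b)] Let $T(S)\ge N$ be polynomially bounded and computable in time polynomial in $S$, and assume $\NP\ne\RP$. For each $L\ge2$, no randomized polynomial-time algorithm has risk at most $1/2-\varepsilon$ on all of $\cC_L$, given $T(S)$ trajectories of length $H\le L+2$. For each $\zeta>0$, the same holds for the family $\bigcup_L\{\Phi\in\cC_L:L\ge S^{1-\zeta}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Each wire of a Boolean circuit becomes a two-state ``room'', in which one chain prefers to stay put and the other prefers to switch. Short trajectories reveal these two behaviours. They do not reveal which chain has which, and this choice is the value of the wire. Rooms are joined by corridors of length $L$. Conservation of each chain's flow through the corridors enforces the gates. The law of $L+2$ consecutive states can be sampled without knowing a satisfying input, whereas the labels depend on that input. A Hadamard code turns weak recovery of the labels into recovery of the input. Appendix~\ref{app:gap} has the full proof.
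\end{proof}

\paragraph{Tightness.}
By Theorem 3 of \citet{kausik2023}, in the form restated by \citet{lee2026}, a polynomial-time algorithm clusters two $(c,L)$-regular chains exactly, with probability $1-\delta$, once $H\gtrsim_\varepsilon L\log^4(T/\delta)$ and $T\gtrsim_\varepsilon S\log(1/\delta)$. So on $\cC_L$, with polynomially many trajectories, the statistical threshold for $H$ is at most $4$. The computational threshold is $\tmix$ up to logarithmic factors. For $L=2$ the mixing time is constant, and the unrestricted maximum likelihood estimator succeeds at $H=4$ while every efficient algorithm fails.

\medskip
Boolean circuits are a special case of what two chains can encode.

\begin{theorem}[Universality]\label{thm:univ}
Let $V$ be the set of common real zeros of finitely many rational polynomials of degree at most two, and suppose $V\subseteq[-1,1]^n$. For every $H\ge4$ there are a state space $\cS$, a rational law $Q$ on $\cS^H$ and a rational map $x\mapsto\Phi_x$ such that the fibre of $Q$ is the disjoint union
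\[
\{\Phi_x:x\in V\}\ \sqcup\ \{\overline{\Phi_x}:x\in V\}.
\]
Each $x_k$ is an affine function of one transition probability of $\Phi_x$, so both parts are homeomorphic to $V$. Every $\Phi_x$ is $(c,H-2)$-regular for an absolute constant $c>0$. For fixed $H$, the law and the map are computable in polynomial time.
\end{theorem}

Every compact real algebraic set defined over $\mathbb{Q}$ is isomorphic to such a $V$: add coordinates for the monomials and rescale.

\begin{remark}[Four States Are Needed]
No regular model is identifiable at length three. Write $P_\pm=P\pm D$. For $\lambda$ near $1$, the kernels $P+\lambda D$ and $P-D/\lambda$, started from $\pi$ with weights proportional to $1$ and $\lambda^2$, give the same law of three states. Indeed, the coefficient of $D$ still has mean $0$ and variance $1$.
\end{remark}

\begin{corollary}[Fitting and Identifiability]\label{cor:etr}
(a) For each fixed $H\ge3$, it is $\exists\R$-complete to decide whether a rational law on $\cS^H$ is the law of a mixture of two chains. (b) For each fixed $H\ge4$, it is $\forall\R$-complete to decide whether a rational model is identifiable at length $H$, and hardness holds for regular models.
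\end{corollary}

Our last bound holds regardless of running time. Like the bound of \citet{lee2026}, it compares an instance with alternatives. Their alternatives change the labelling $f$, while ours change the kernels.

\begin{theorem}[The Cost of Unknown Kernels]\label{thm:slow}
Let $\varepsilon,N,c$ be as in Theorem~\ref{thm:gap}, and let $H\ge4$ and $n\ge1$. There are two families of models, each on a common space of $S\lesssim_\varepsilon nH$ states, whose members are $(c,H-2)$-regular and identifiable at length $H$.
\begin{enumerate}
\item[(a)] The first is $\Phi_0,\dots,\Phi_{N-1}$. The transition probabilities of $\Phi_0$ are rationals with $O_\varepsilon(\log S)$ bits, and $\|Q_H^{\Phi_k}-Q_H^{\Phi_0}\|_1\le2^{-2^n}$ for all $k$. A learner who knows the model can attain risk at most $\varepsilon/4$. But if $N\le T\le\varepsilon\,2^{2^n}$, every algorithm has risk at least $1/2-\varepsilon$ on some $\Phi_k$.
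\item[(b)] The second is $\Psi_\tau$, $\tau\in[0,1]$. Here $\|Q_H^{\Psi_\tau}-Q_H^{\Psi_0}\|_1\le\tau^{2^n}$. Under either matching of the labels, some transition probability of $\Psi_\tau$ differs from that of $\Psi_0$ by at least $c\tau/S$. Hence no estimator of the kernels converges faster than $T^{-1/2^n}$ uniformly near $\Psi_0$.
\end{enumerate}
\end{theorem}

\section{ENCODING EQUATIONS IN TWO CHAINS}

\subsection{Reciprocal Systems}

We use addition and inversion as the basic operations, an idea due to \citet{abrahamsen2018}.

\begin{definition}[Reciprocal System]
A \emph{reciprocal system} has a finite set $I$ of variables with an involution $i\mapsto\bar\imath$, and a nonempty list of equations $q$. Each equation has a coefficient vector $A_q\in\R^I$ with at least one zero and at least one nonzero entry. Some $N\ge1$ fixed points of the involution are designated as \emph{outputs}. A \emph{solution} is a vector $y\in\R^I$ with
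\[
y_i\,y_{\bar\imath}=1\quad\text{for all }i,\qquad\sum_iA_{qi}\,y_i=0\quad\text{for all }q.
\]
The system is \emph{bounded} if every solution has $\|y\|_\infty\le3$. It is \emph{Boolean} if the involution is the identity.
\end{definition}

Solutions come in pairs $\pm y$, and $y_i=\pm1$ at every fixed point. In particular, Boolean systems are bounded.

\begin{lemma}[Encoding]\label{lem:enc}
The following systems exist and have a distinguished fixed point $o$. For rational input they are computable in polynomial time.
\begin{enumerate}
\item[(a)] For a Boolean circuit with a test wire and $N\ge6$ distinct output wires, a Boolean system with integer coefficients and $\|A_q\|_1\le6$. Its solutions with $y_o=1$ correspond bijectively to the inputs that make the test wire true. Its outputs are the $\pm1$ values of the output wires.
\item[(b)] For $V$ as in Theorem~\ref{thm:univ}, with real coefficients allowed, a bounded non-Boolean system. Its numbers of variables and equations are linear in $n$ plus the number of terms in the polynomials. Its solutions with $y_o=1$ are the vectors $y(x)$, $x\in V$, where $y(\cdot)$ is a rational map having $2+x_1,\dots,2+x_n$ among its coordinates. The outputs can be $o$ alone, or copies of coordinates of $x$ that are $\pm1$-valued on $V$.
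\end{enumerate}
\end{lemma}

\subsection{Rooms and Corridors}

Fix a reciprocal system, an integer $L\ge1$ and $\beta\in(0,1/96]$. Put $\kappa=\beta/L$ and $\theta=1-\beta$.

\paragraph{The Average Chain.}
The \emph{nodes} are the variables and the equations. Fixed points of the involution are \emph{rooms}, and all other nodes are \emph{corridors}. Define a kernel $B$ on the nodes as follows.
\begin{itemize}
\item From a room, stay with probability $1-\kappa$, and otherwise move to a uniformly random corridor.
\item From a corridor, move with probability $1-\beta$ to a uniformly random output, and otherwise to a uniformly random variable. Let $b_i\ge\beta/|I|$ be the resulting probability of moving to $i$.
\end{itemize}
Thus distinct rooms are never adjacent, and equations are entered only from rooms.

Each node $j$ has two \emph{vertices}, $(j,+)$ and $(j,-)$. A room vertex is a single state. A corridor vertex is a directed path of $L$ states, traversed deterministically. Whenever $B(j,k)>0$, there is an \emph{edge} $e$ from the last state of $(j,\sigma)$ to the first state of $(k,\sigma')$ for all signs $\sigma,\sigma'$, with probability $P(e)=B(j,k)/2$. The steps inside a corridor vertex are not called edges. This defines an irreducible kernel $P$. Its stationary distribution $\pi$ does not depend on the signs.

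\paragraph{The Two Chains.}
Give the edge $e:(j,\sigma)\to(k,\sigma')$ the weight
\begin{equation}\label{eq:u}
u_e=\begin{cases}
\theta\sigma\sigma' & \text{if $j=k$ is a room},\\[2pt]
\sigma\sigma'/6 & \text{if $j$ is a variable and $k=\bar\jmath\ne j$},\\[2pt]
\dfrac\sigma6\cdot\dfrac{A_{jk}/b_k}{\max_i|A_{ji}/b_i|} & \text{if $j$ is an equation},\\[8pt]
0 & \text{otherwise.}
\end{cases}
\end{equation}
For $y\in\R^I$, extended by zero to the equations, define $\Phi(y)$ by
\begin{equation}\label{eq:model}
a_\pm=\pi/2,\qquad P_\pm(e)=P(e)\,(1\pm u_e\,y_k)\quad\text{for every edge $e$ into node $k$},
\end{equation}
with $P_\pm=P$ on all other pairs of states. Then $\Phi(-y)=\overline{\Phi(y)}$. If $y$ is not a solution, $\Phi(y)$ is only a vector of numbers.

For a trajectory $\cT$, define $\varphi(\cT)\in\R^N$ as follows. If its first transition is $(r,\sigma)\to(r,\sigma')$ for an output $r$, then $\varphi(\cT)$ is $\sigma\sigma'$ times the $r$-th basis vector. Otherwise $\varphi(\cT)=0$.

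\begin{lemma}[Regularity]\label{lem:reg}
Let $y$ solve a bounded system, and let $z\in\{\pm1\}^N$ be its outputs. Then $\Phi(y)$ is a $(c_0\beta^2/N,L)$-regular model, for an absolute constant $c_0>0$. The output rooms have equal stationary mass, and
\begin{equation}\label{eq:oracle}
\PP\big(\langle\varphi(\cT_t),z\rangle\ne f(t)\big)\le6\beta .
\end{equation}
All nonzero parameters of $\Phi(y)$ are at least $\beta^2/S$. So are the nonzero entries of $\pi$ and $P$, whether or not a solution exists.
\end{lemma}

\paragraph{Short Trajectories Hide the Solution.}
For $h\le L+2$ define
\begin{equation}\label{eq:Q}
Q_h(s_1,\dots,s_h)=\pi(s_1)\prod_{j=1}^{h-1}P(s_j,s_{j+1})\cdot\Big[\tfrac12\prod_e(1+u_e)+\tfrac12\prod_e(1-u_e)\Big],
\end{equation}
where $e$ runs over the edges of the path, with multiplicity. This expression does not involve a solution.

\begin{lemma}[Hiding]\label{lem:hide}
$Q_{L+2}$ is a probability law whose first $h$ states have law $Q_h$. Every solution $y$ of a bounded system satisfies $Q_h^{\Phi(y)}=Q_h$ for $h\le L+2$.
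\end{lemma}

\begin{proof}
Entering a corridor vertex by one edge and leaving it by the next takes exactly $L+2$ states.

For the first claim, $Q_h\ge0$ because $|u_e|<1$, and $Q_1=\pi$. Let $h\le L+1$. We check that summing $Q_{h+1}$ over its last state gives $Q_h$. This is clear unless $s_h$ is the last state of a vertex. At a variable vertex, the leaving edges satisfy $\sum P(e')u_{e'}=0$, since $u_{e'}$ is odd in $\sigma'$. At an equation vertex, the only possible earlier edge comes from a room and has weight zero. So the bracket in \eqref{eq:Q} equals $1$ before and after the last step.

The probability of a path under $\Phi(y)$ is \eqref{eq:Q} with $u_e$ replaced by $d_e=u_ey_k$. A path of positive probability is of one of three kinds.
\begin{enumerate}
\item[(i)] It has at most one edge. Then both brackets equal $1$.
\item[(ii)] It has exactly two edges $e,e'$, which enter and leave a corridor vertex. The brackets are $1+d_ed_{e'}$ and $1+u_eu_{e'}$. At an equation $u_e=0$. At a variable $i$, either $u_{e'}=0$ or $e'$ leads to $\bar\imath$, and $y_iy_{\bar\imath}=1$.
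\item[(iii)] All its edges enter, leave or stay in one room $i$. Edges from the room to a corridor have weight zero, so $d_e=y_iu_e$ throughout. The sign $y_i$ at most exchanges the two products.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Every Fitting Model Contains a Solution.}
The converse is the main technical step. It allows arbitrary competing models and is stable under small errors.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $L\ge2$ and $\Lambda=(S/\beta)^{C_0}$, where $C_0$ is a large absolute constant. Let $0\le\delta\le1/\Lambda$, and let $\Phi'$ be a model on the same state space. Suppose that either
\begin{enumerate}
\item[(A)] $\|Q_{L+2}^{\Phi'}-Q_{L+2}\|_1\le\delta$, or
\item[(B)] the system is Boolean, $\Phi'$ is stationary, and $\|Q_4^{\Phi'}-Q_4\|_1\le\delta$.
\end{enumerate}
Then some $y\in\R^I$ satisfies, for all $i$ and $q$,
\[
\|\Phi'-\Phi(y)\|_\infty\le\Lambda\delta,\qquad|y_iy_{\bar\imath}-1|\le\Lambda\delta,\qquad|\langle A_q,y\rangle|\le\Lambda\delta\,\|A_q\|_\infty .
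\]
\end{lemma}

Lemmas~\ref{lem:enc}, \ref{lem:reg} and \ref{lem:rigid} are proved in Appendix~\ref{app:lemmas}.

\section{DISCUSSIONS}

\paragraph{(1) Comparison with \citet{lee2026}.}
Our results give two reasons for the gap between their conditions on $H$. Theorem~\ref{thm:slow} confirms that a bound computed with known kernels can be far too optimistic. Theorem~\ref{thm:gap} shows that a sharper information-theoretic bound cannot close the gap on every instance. On $\cC_L$, with polynomially many trajectories, length four is enough, yet efficient algorithms need $H\gtrsim_\varepsilon\gps^{-1}$. We make no claim about the factor $S^2$ in their condition, or about the factor $\gps$ in their error exponent.

\paragraph{(2) Comparison with Algebraic Methods.}
\citet{gupta2016} and \citet{spaeh2023} factor the joint law of the past and the future at each state, and align the factors by linear algebra. At our equation vertices this matrix has rank one, although both chains pass through them. The remaining constraint on the alignment is the linear equation itself. Corollary~\ref{cor:etr}(a) shows that, unless $\exists\R=\mathsf{P}$, no polynomial-time test decides whether a law of three states comes from two chains. Every law of two states comes from a single chain, so the range $H\ge3$ is sharp.

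\paragraph{(3) Related Hardness Results.}
For hidden Markov models and probabilistic automata, likelihood maximization is hard on arbitrary samples \citep{abe1992}, and learning is as hard as learning noisy parities \citep{mossel2005}. Our data are well specified, and the only hidden variable is one bit that never changes. \citet{blanc2025} derive statistical--computational tradeoffs from $\NP$-hardness in PAC learning. Encoding a witness so that approximating it is hard goes back to \citet{kumar1999}, and pruning prefixes by Parseval's identity is borrowed from \citet{kushilevitz1993}.

Universality theorems originate with \citet{mnev1988}. \citet{shitov2016} proves one for nonnegative matrix factorization, where the number of components grows. Identifiability is $\forall\R$-hard for linear causal models \citep{dorfler2024}, and for hidden Markov models within a parameterized family given as input \citep{zubia2026}. We use their device of adding one known solution to a system. In our setting the competing models are unrestricted, so the data must enforce every constraint.

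\paragraph{(4) Slow Rates.}
In strongly identifiable univariate mixtures, rates slower than $T^{-1/2}$ arise when components merge, and the exponent depends only on the numbers of components \citep{heinrich2018}. For a simple MMC, \citet{shekhtman2025} obtain parametric rates. In Theorem~\ref{thm:slow}(b) the two components stay far apart, and for fixed $H$ the exponent is exponentially small in $S$.

\paragraph{(5) Limitations.}
The results concern worst-case instances. For $L>2$, the estimator that succeeds at $H=4$ uses stationarity, which the algorithms in Theorem~\ref{thm:gap}(b) may also assume. Our chains have zero entries and are not reversible. We do not determine whether a similar gap exists for two reversible chains.

\section{CONCLUSION}

Two well-separated stationary Markov chains can encode an arbitrary bounded system of polynomial equations in the law of their short trajectories. As a result, efficient clustering can need trajectories as long as the mixing time when four states per trajectory are statistically enough. Below the mixing time, efficient algorithms therefore need assumptions beyond separation, regularity and identifiability.

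\begin{thebibliography}{99}\small
\bibitem[Abe and Warmuth(1992)]{abe1992} N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. \emph{Machine Learning}, 1992.
\bibitem[Abrahamsen et al.(2018)]{abrahamsen2018} M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is $\exists\R$-complete. \emph{STOC}, 2018.
\bibitem[Blanc et al.(2025)]{blanc2025} G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. \emph{FOCS}, 2025.
\bibitem[D\"orfler et al.(2024)]{dorfler2024} J. D\"orfler, B. van der Zander, M. Bl\"aser and M. Li\'skiewicz. On the complexity of identification in linear structural causal models. \emph{NeurIPS}, 2024.
\bibitem[Feldman et al.(2008)]{feldman2008} J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Comput.}, 2008.
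\bibitem[Gupta et al.(2016)]{gupta2016} R. Gupta, R. Kumar and S. Vassilvitskii. On mixtures of Markov chains. \emph{NeurIPS}, 2016.
\bibitem[Heinrich and Kahn(2018)]{heinrich2018} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 2018.
\bibitem[Kausik et al.(2023)]{kausik2023} C. Kausik, K. Tan and A. Tewari. Learning mixtures of Markov chains and MDPs. \emph{ICML}, 2023.
\bibitem[Kumar and Sivakumar(1999)]{kumar1999} R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. \emph{CCC}, 1999.
\bibitem[Kushilevitz and Mansour(1993)]{kushilevitz1993} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 1993.
\bibitem[Lee et al.(2026)]{lee2026} J. Lee, Y. Jedra, A. Prouti\`ere and S.-Y. Yun. Near-optimal clustering in mixture of Markov chains. \emph{AISTATS}, 2026. arXiv:2506.01324.
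\bibitem[Mn\"ev(1988)]{mnev1988} N. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \emph{Lecture Notes in Math.} 1346, 1988.
\bibitem[Moitra and Valiant(2010)]{moitra2010} A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.
\bibitem[Mossel and Roch(2005)]{mossel2005} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{STOC}, 2005.
\bibitem[Paulin(2015)]{paulin2015} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 2015.
\bibitem[Schaefer(2013)]{schaefer2013} M. Schaefer. Realizability of graphs and linkages. In \emph{Thirty Essays on Geometric Graph Theory}, 2013.
\bibitem[Shekhtman et al.(2025)]{shekhtman2025} E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni and S. Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.
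\bibitem[Shitov(2016)]{shitov2016} Y. Shitov. A universality theorem for nonnegative matrix factorizations. Preprint, 2016.
\bibitem[Spaeh and Tsourakakis(2023)]{spaeh2023} F. Spaeh and C. Tsourakakis. Learning mixtures of Markov chains with quality guarantees. arXiv:2302.04680, 2023.
\bibitem[Valiant and Vazirani(1986)]{valiant1986} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem[Wong and Shen(1995)]{wong1995} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 1995.
\bibitem[Zubia and Jansen(2026)]{zubia2026} M. Zubia and N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.
\end{thebibliography}

\appendix

\section{PROOF OF THEOREM \ref{thm:gap} -- GAP IN THE TRAJECTORY LENGTH}\label{app:gap}

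Set $\beta=\varepsilon/24$. Consider the Boolean systems that have $N$ outputs, integer coefficients with $\|A_q\|_1\le6$, and exactly two solutions $\pm y$. Let $\cC_L$ consist of their models $\Phi(y)$. These are regular by Lemma~\ref{lem:reg}, with $c=c_0\beta^2/N\asymp\varepsilon^4$.

\subsection{Maximum Likelihood Succeeds}

We need a standard bracketing bound, in the style of \citet{wong1995}. It is proved at the end of this appendix.

\begin{lemma}\label{lem:mle}
Let $\widehat\Phi$ maximize the likelihood over a closed class containing the true model $\Phi$. For $\delta\in(0,1)$ and $G=\lceil2^{10}SH/\delta^4\rceil$,
\[
\PP\big(\|Q_H^{\widehat\Phi}-Q_H^\Phi\|_1>\delta\big)\le(G+1)^{4S^2}e^{-T\delta^2/16}.
\]
\end{lemma}

Let $\Phi=\Phi(y)\in\cC_L$ and $\delta=\beta^2/(100\Lambda SH)$. For $T\ge(SH/\varepsilon)^C$ with $C$ large, the probability in Lemma~\ref{lem:mle} is at most $6\beta$. We work on the complementary event.

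Taking marginals does not increase the $\ell_1$ distance. So, by Lemma~\ref{lem:hide}, case (B) of Lemma~\ref{lem:rigid} applies to the stationary estimator, and case (A) applies to the unrestricted one when $H\ge L+2$. Let $y'$ be the resulting vector and $y''$ its vector of signs. Then $\|y'-y''\|_\infty\le\Lambda\delta$, and hence $|\langle A_q,y''\rangle|\le12\Lambda\delta<1$. These inner products are integers, so they vanish, and $y''=\pm y$. After exchanging labels if necessary, $\|\widehat\Phi-\Phi\|_\infty\le2\Lambda\delta$.

Every nonzero parameter of $\Phi$ is at least $\beta^2/S$, so it is estimated with relative error at most $1/(50H)$. The two chains have the same support. Thus $Q^{\widehat\Phi}_{H,\ell}/Q^\Phi_{H,\ell}\in[0.98,1.03]$ for both labels and all paths of positive probability. A trajectory with label $\ell$ can therefore be misclassified only if $Q^\Phi_{H,\ell}\le\frac32Q^\Phi_{H,-\ell}$ on it. This event does not involve $\widehat\Phi$, and its probability is at most $3\sum\min(Q^\Phi_{H,+},Q^\Phi_{H,-})$. The sum is the Bayes error, which is at most $6\beta$ by \eqref{eq:oracle}. The risk is at most $18\beta+6\beta=\varepsilon$. \qed

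\subsection{Efficient Algorithms Fail}

We first record two inequalities. They hold for any algorithm, any $T\ge N$, and any model $\Phi(y)$ of Lemma~\ref{lem:reg} with outputs $z\in\{\pm1\}^N$ and $\beta=\varepsilon/24$. Define the observable vector
\[
\psi=\frac1T\sum_{t=1}^T\widehat f(t)\,\varphi(\cT_t)\in\R^N,\qquad\|\psi\|_1\le1 .
\]
Since $1-2R=\E\big|\frac1T\sum_t\widehat f(t)f(t)\big|$, inequality \eqref{eq:oracle} gives
\begin{equation}\label{eq:corr}
\big|\,\E|\langle\psi,z\rangle|-(1-2R)\,\big|\le12\beta=\varepsilon/2 .
\end{equation}
Let $z^0,\dots,z^{N-1}\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Each $T|\psi_r|$ is at most the number of trajectories that start in room $r$. This number is binomial with success probability at most $1/N$. By orthogonality,
\begin{equation}\label{eq:parseval}
\sum_{k}\E\langle\psi,z^k\rangle^2=N\,\E\|\psi\|_2^2\le N^2\Big(\frac1{N^2}+\frac1{NT}\Big)\le2 .
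\end{equation}

Now suppose a polynomial-time algorithm has risk at most $1/2-\varepsilon$ on $\cC_L$. Let $F$ be a Boolean formula with exactly one satisfying assignment $w\in\{0,1\}^n$. We find $w$ by maintaining a list of at most $N/2$ strings of equal length, one of which is a prefix of $w$. The list starts with the empty string. Each of $n$ rounds proceeds as follows.
\begin{enumerate}
\item Extend each string by one bit in both ways. Index the resulting candidates by distinct numbers in $\{0,\dots,N-1\}$.
\item Build a circuit whose test wire computes $F$, and whose output wires carry $z^k$ when the input begins with candidate $k$. Apply Lemma~\ref{lem:enc}(a). The system has exactly two solutions, so it defines a model in $\cC_L$. Its outputs are $z^{k_*}$, where $k_*$ indexes the true prefix.
\item Draw $T(S)$ trajectories from $Q_H$, run the algorithm, and compute $\psi$. Repeat $O_\varepsilon(\log(2n))$ times. By Hoeffding's inequality, this estimates every $\E\langle\psi,z^k\rangle^2$ within $\varepsilon^2/2$, except with probability $1/(10n)$.
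\item Keep the candidates whose estimate is at least $3\varepsilon^2/2$.
\end{enumerate}

Step 3 does not use $w$. The vector $\pi$ is found by linear algebra, and by Lemma~\ref{lem:hide} we can draw one state at a time from the ratios $Q_{h+1}/Q_h$. These are explicit rationals of polynomial size, so sampling takes polynomial time, with exponentially small error. By the same lemma, the trajectories have the law of the model in step 2.

By \eqref{eq:corr}, $\E\langle\psi,z^{k_*}\rangle^2\ge(3\varepsilon/2)^2$, so the true prefix is kept. Every kept candidate has $\E\langle\psi,z^k\rangle^2\ge\varepsilon^2$. By \eqref{eq:parseval}, there are at most $2/\varepsilon^2\le N/2$ of them. The final list therefore contains $w$ with probability at least $2/3$.

On an arbitrary formula, run this procedure with a polynomial time limit, and reject if a round keeps more than $N/2$ candidates. Accept only if the final list contains a satisfying assignment. This never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $2/3$. By \citet{valiant1986}, the existence of such a procedure implies $\NP=\RP$.

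For the last assertion we may assume that $1/\zeta$ is an integer. For a system with $M$ nodes take $L=(2M)^{1/\zeta}$. The reduction is still polynomial. Also $S\le2ML=L^{1+\zeta}$, so $L\ge S^{1-\zeta}$. \qed

\subsection{Proof of Lemma \ref{lem:mle}}

Write $Q=Q_H^\Phi$, and let $Q'$ be the law of a model with $\|Q'-Q\|_1>\delta$. Then $\sum\sqrt{QQ'}\le1-\delta^2/8$. Round each parameter of that model up to a multiple of $1/G$. The formula for the law then gives a function $Q''\ge Q'$, whose total mass is at most
\[
(1+2S/G)(1+S/G)^{H-1}\le1+4SH/G\le1+\delta^4/256 .
\]
By Cauchy--Schwarz, $\sum\sqrt{QQ''}\le\sum\sqrt{QQ'}+\big(\sum(Q''-Q')\big)^{1/2}\le1-\delta^2/16$. If $Q'$ is the law of the maximizer, then $\prod_t\sqrt{Q''(\cT_t)/Q(\cT_t)}\ge1$. For a fixed $Q''$, Markov's inequality bounds the probability of this by $e^{-T\delta^2/16}$. There are at most $(G+1)^{4S^2}$ functions $Q''$. \qed

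\section{PROOFS OF THEOREM \ref{thm:univ} AND COROLLARY \ref{cor:etr} -- UNIVERSALITY}

\subsection{Proof of Theorem \ref{thm:univ}}

Take the system of Lemma~\ref{lem:enc}(b) with the single output $o$. Let $\beta=1/100$, $L=H-2$, $Q=Q_{L+2}$ and $\Phi_x=\Phi(y(x))$. By Lemmas~\ref{lem:reg} and \ref{lem:hide}, every solution gives a regular model in the fibre. By Lemma~\ref{lem:rigid}(A) with $\delta=0$, every model in the fibre arises in this way. The solutions are the vectors $\pm y(x)$, $x\in V$, and $\Phi(-y)=\overline{\Phi(y)}$.

The edge $(\bar\imath,+)\to(i,+)$ has nonzero weight, so by \eqref{eq:model} $y_i$ is an affine function of its probability under $P_+$. For $i=o$ this shows that the union is disjoint. For the variable with value $2+x_k$ it recovers $x_k$. \qed

\subsection{Proof of Corollary \ref{cor:etr}}

For fixed $H$, a fibre is described by polynomially many equations and inequalities of polynomial size. So nonemptiness is in $\exists\R$, and so is the existence of a point other than $\Phi$ and $\overline\Phi$.

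For hardness we use the following result \citep[Lemma 3.9]{schaefer2013}: it is $\exists\R$-complete to decide whether integer polynomials $p_1,\dots,p_m$ of degree at most two have a common zero in the unit ball.

\paragraph{Identifiability.}
Introduce real variables $g,g'$, and let $V$ be defined by the quadratic equations
\[
g^2p_k(x/g)=0\quad(k\in[m]),\qquad g^2=g,\qquad\|x\|_2^2+g'^2=g,
\]
where $g^2p_k(x/g)$ denotes the homogenization of $p_k$. The only point of $V$ with $g=0$ is the origin. Points with $g=1$ exist exactly when the $p_k$ have a common zero in the ball. The model that Theorem~\ref{thm:univ} attaches to the origin is rational and regular. It is identifiable exactly when there is no such zero.

\paragraph{Fitting.}
Let $V$ be defined by $p_k(x)=0$ and $\|x\|_2^2+g'^2=1$. For $H\ge4$, Theorem~\ref{thm:univ} gives a law whose fibre is nonempty exactly when $V$ is.

For $H=3$, use the same system with $L=1$, so that vertices and states coincide. By Lemma~\ref{lem:hide}, a solution gives a model with law $Q_3$. Conversely, let $(a_\pm,P_\pm)$ have law $Q_3$. Its marginals are $Q_1$ and $Q_2$, so there are $m_v,d_e\in[-1,1]$ with
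\[
a_\pm(v)=\tfrac12\pi(v)(1\pm m_v),\qquad a_\pm(v)P_\pm(e)=\tfrac12\pi(v)P(e)(1\pm d_e)\quad\text{for $e$ leaving }v .
\]
Summing over the edges leaving $v$ gives $m_v=\sum_eP(e)d_e$. Write $P_\pm=\bar P\pm D$. For $e$ entering and $e'$ leaving $v$, the laws of two and three states give
\[
\bar P(e')+m_vD(e')=P(e'),\qquad\bar P(e')+d_eD(e')=P(e')(1+u_eu_{e'}).
\]
The definition of $d_{e'}$ gives $P(e')d_{e'}=D(e')+m_v\bar P(e')$. Therefore
\begin{equation}\label{eq:three}
(d_e-m_v)D(e')=P(e')u_eu_{e'},\qquad P(e')(d_{e'}-m_v)=(1-m_v^2)D(e').
\end{equation}

At a variable vertex $v$, the weights $u_e$ take both signs and some $u_{e'}$ is nonzero. So $d_e-m_v$ takes both signs, and $|m_v|<1$. By \eqref{eq:three} there is $y_v\ne0$ such that, for all $e$ entering and $e'$ leaving $v$,
\[
d_e=m_v+\sqrt{1-m_v^2}\;u_e\,y_v,\qquad d_{e'}=m_v+\sqrt{1-m_v^2}\;u_{e'}/y_v .
\]
Some variable is a corridor, and every room vertex has an edge of weight zero to every corridor vertex. Hence $m_v$ has the same value $m$ at all variable vertices. The edges from $i$ to $\bar\imath$ now give $y_{(i,\sigma)}y_{(\bar\imath,\sigma')}=1$ for all signs. So $y_{(i,+)}=y_{(i,-)}=:y_i$ and $y_iy_{\bar\imath}=1$.

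At an equation vertex $v=(q,+)$, the values $d_{e'}$ on the leaving edges are not all equal, because $A_q$ has a zero and a nonzero entry. By the second identity in \eqref{eq:three}, some $D(e')$ is nonzero. An entering edge has $u_e=0$ and $d_e=m$, so the first identity gives $m_v=m$. Then $m_v=\sum_{e'}P(e')d_{e'}$ reads $\langle A_q,y\rangle=0$. Thus $y$ is a solution, and $V\ne\emptyset$. \qed

\section{PROOF OF THEOREM \ref{thm:slow} -- THE COST OF UNKNOWN KERNELS}

Take $\beta=\varepsilon/24$ and $L=H-2$. Both parts use the familiar repeated-squaring equations
\begin{equation}\label{eq:square}
x_{j+1}=x_j^2\quad(0\le j<n),\qquad x_n=\rho,
\end{equation}
where $\rho\in[0,1]$. Let $Q^{(\rho)}$ be the law \eqref{eq:Q} of length $H$ obtained through Lemma~\ref{lem:enc}(b), with any further equations held fixed. We claim that
\begin{equation}\label{eq:lip}
\|Q^{(\rho)}-Q^{(0)}\|_1\le\rho .
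\end{equation}

In the encoding (Appendix~\ref{app:enc}), $\rho$ occurs only in the coefficient $-(2+\rho)$ of $y_o$ in one equation. So the states, $P$ and $\pi$ do not depend on $\rho$. Each weight in \eqref{eq:u} changes by a factor between $(1+\rho/2)^{-1}$ and $1+\rho/2$, and only edges leaving that equation are affected. A path of $L+2$ states contains at most one such edge, since an earlier edge would have to be the path's first transition and come from a room. Hence $|Q^{(\rho)}-Q^{(0)}|\le\rho\,Q^\circ$ pointwise, where $Q^\circ$ is \eqref{eq:Q} with zero weight on all edges leaving equations. With those weights both matrices $P(e)(1\pm u_e)$ are stochastic, so $Q^\circ$ is a probability law. This proves \eqref{eq:lip}.

\paragraph{Part (a).}
Add coordinates $g_0,\dots,g_{N-1}$ and $z\in\R^N$, with the equations
\[
g_k^2=g_k,\qquad\sum_kg_k=1,\qquad z=\sum_kg_kz^k,\qquad x_0=\sum_k\frac{k}{2N}\,g_k .
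\]
Use $z$ as the outputs. For $\rho_k=(k/2N)^{2^n}\le2^{-2^n}$, the equations have exactly one real zero. It has $g_k=1$ and $z=z^k$, and all its coordinates lie in $[-1,1]$. Let $\Phi_k$ be its model. It is regular by Lemma~\ref{lem:reg}, and identifiable by Lemmas~\ref{lem:hide} and \ref{lem:rigid}. There are $O(n+N)$ nodes, so $S\lesssim_\varepsilon nH$. Inequality \eqref{eq:lip} bounds the distance between the laws, and \eqref{eq:oracle} bounds the risk with a known model by $\varepsilon/4$.

For $k=0$, the coefficients of the system and the entries of its solution are rationals with $O_\varepsilon(1)$ bits. By \eqref{eq:u} and \eqref{eq:model}, the transition probabilities have $O_\varepsilon(\log S)$ bits.

Fix an algorithm. By \eqref{eq:parseval} under $\Phi_0$, some $k$ has $\E_{\Phi_0}|\langle\psi,z^k\rangle|\le\sqrt{2/N}\le\varepsilon$. The laws of the $T$ trajectories under $\Phi_0$ and $\Phi_k$ are within total variation $T\rho_k/2\le\varepsilon/2$. Since $|\langle\psi,z^k\rangle|\le1$, we get $\E_{\Phi_k}|\langle\psi,z^k\rangle|\le3\varepsilon/2$. By \eqref{eq:corr}, the risk under $\Phi_k$ is at least $1/2-\varepsilon$.

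\paragraph{Part (b).}
Use \eqref{eq:square} alone, with output $o$, and with $\rho=\tau^{2^n}$. Its real zeros have $x_0=\pm\tau$. To remove this ambiguity, replace the exponent $2$ by $3$: use the equations
\[
x_j'=x_j^2,\qquad x_{j+1}=x_jx_j'\quad(0\le j<n),\qquad x_n=\tau^{3^n}.
\]
These have exactly one real zero. It has $x_0=\tau$, and all its coordinates lie in $[0,1]$. Let $\Psi_\tau$ be its model, which is regular and identifiable as before. The proof of \eqref{eq:lip} used only the form of the last equation. So $\|Q_H^{\Psi_\tau}-Q_H^{\Psi_0}\|_1\le\tau^{3^n}\le\tau^{2^n}$.

Let $i$ be the variable with value $2+x_0$. Under $P_+$, the probability of $(\bar\imath,+)\to(i,+)$ differs between $\Psi_\tau$ and $\Psi_0$ by $b_i\tau/12\ge c\tau/S$. If the labels are exchanged, the loop probabilities in room $o$ differ by $(1-\kappa)\theta\ge1/2$.

For $\tau=T^{-1/2^n}$, the laws of $T$ trajectories are within total variation $1/2$. So under one of the two models, any estimator has entrywise error at least $c\tau/(2S)$ with probability at least $1/4$. \qed

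\section{PROOFS OF THE SUPPORTING LEMMAS}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:enc}}\label{app:enc}

We describe the solutions with $y_o=1$. Affine equations are made linear by multiplying their constant terms by $y_o$.

(a) Write the circuit with AND and NOT gates. Use one variable per wire, with $+1$ meaning true. A NOT gate from $i$ to $k$ becomes $y_i+y_k=0$. An AND gate from $i,j$ to $k$ becomes
\[
y_i+y_j-2y_k-y_l-y_o=0,
\]
where $l$ is a new variable. For $y_i+y_j=2,\,0,\,-2$, the only solutions in signs are $(y_k,y_l)=(1,-1),\,(-1,1),\,(-1,-1)$, respectively. Finally, equate the test wire with $y_o$. Each equation involves at most five variables, so it has a zero coefficient.

(b) Every variable introduced in this paragraph gets a new partner under the involution. We denote variables by their values. For each coordinate introduce $X_k$, and let $x_k$ stand for $X_k-2$. Consider each pair $k\le l$ such that $k=l$ or $x_kx_l$ occurs in a polynomial. Put $\omega=(x_k+x_l)/2$, and introduce $U,U',Z$ with
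\[
U=2+\omega,\qquad U'=2-\omega,\qquad Z=\frac1U+\frac1{U'} .
\]
These equations are affine in the variables and their partners. They force $Z=4/(4-\omega^2)$, that is, $\omega^2=4-4/Z$. In particular each $x_k^2$ is affine in the variables and their partners, and so is $x_kx_l=2\omega^2-(x_k^2+x_l^2)/2$. Each polynomial equation thus becomes an affine equation. Discard those that are identically zero.

Every solution gives a point $x\in V$, and is determined by it. Conversely, $x\in V$ has $|\omega|\le1$, so $X_k,U,U'\in[1,3]$ and $Z\in[1,4/3]$. These values are nonzero, so they define a solution, and the system is bounded. The partner of $X_1$ occurs in no equation, which provides the zero coefficient. To make a $\pm1$-valued coordinate $x_k$ an output, add a fixed point $r$ with the equation $y_r=X_k-2$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

\paragraph{Stochasticity and Stationarity.}
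Put $d_e=u_ey_k$ for an edge into node $k$. Then $|d_e|=\theta$ inside a room and $|d_e|\le1/2$ elsewhere. So $P_\pm\ge\beta P$, and (R2) holds with constant $\beta/2$.

Over the edges leaving a variable vertex, $\sum P(e)d_e=0$ because $u_e$ is odd in $\sigma'$. Over the edges leaving $(q,\sigma)$, this sum is a multiple of $\langle A_q,y\rangle=0$. Hence $P_\pm$ are stochastic. Every $u_e$ is odd in $\sigma$, while $\pi$ and $P$ do not depend on signs. So the perturbations of the flow into each state cancel, and $\pi P_\pm=\pi$. Both chains have the support of $P$, which is irreducible and has loops.

\paragraph{Masses.}
Let $\nu$ be the total stationary mass of the last states of the corridor vertices, and let $\mu$ be the mass of the rooms. All states of one corridor vertex have the same mass, so the corridors have mass $L\nu$. Balancing the flow between rooms and corridors gives $(1-\beta)\nu\le\kappa\mu\le\nu$. Thus $\nu\le2\kappa$, and the corridors have mass at most $2\beta$.

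Room $i$ has mass $\nu b_i/\kappa$. So the rooms that are not outputs have total mass at most $2\beta$. The outputs have equal masses, with total at least $1-4\beta$.

Let $J$ be the number of corridors, so that $S\ge2JL$ and $S\ge2|I|$. Each corridor state has mass at least $\kappa\mu/(2J)\ge\beta/(2S)$. Each room vertex has mass at least $\mu b_i/2\ge\beta/(2S)$. Every nonzero entry of $P$ is at least $\beta/S$. This proves (R1) and the lower bounds on the parameters.

Given the label $\ell$ and a start in an output room, $\langle\varphi,z\rangle=\ell$ with probability $(1-\kappa)(1+\theta)/2$. The probability in \eqref{eq:oracle} is therefore at most $4\beta+\kappa+\beta/2\le6\beta$.

\paragraph{Separation.}
At a room vertex, $P_+-P_-$ has two nonzero entries, $\pm(1-\kappa)\theta$. The squared $\ell_2$ distance is at least $2(1-2\beta)^2$. By Pinsker's inequality, so is the KL divergence in either direction. The rooms have mass at least $1-2\beta$, and an output vertex has mass at least $1/(4N)$. This gives (R3).

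\paragraph{Mixing.}
Started at the first state of a corridor, either chain is deterministic for $L-1$ steps and ends at a state of mass at most $2\beta$. So $\tmix\ge L$.

Fix an output $r$. From any state, the chain is in a corridor at some time up to $L$ with probability at least $1-(1-\kappa)^L\ge\beta/2$. It leaves that corridor by time $2L$, and does so into room $r$ with probability at least $1/(4N)$. It then stays in that room until time $2L$ with probability at least $1/2$. Its next step goes to $(r,+)$ with probability at least $\beta/4$. Hence $P_\pm^{2L+1}(s,(r,+))\ge\beta^2/(64N)$ for every $s$. Doeblin's coupling gives $\tmix\lesssim NL/\beta^2$. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Let $\Phi'=(a_\pm,P_\pm)$ and $\bar P=(P_++P_-)/2$. Write $X\approx Y$ if $|X-Y|\le(S/\beta)^{O(1)}\delta$. This relation is preserved by multiplying bounded quantities, by adding $O(S)$ terms, and by multiplying $O(S)$ factors in $[0,1]$. It is also preserved by dividing by a quantity bounded away from zero or, by Lemma~\ref{lem:reg}, by a nonzero entry of $\pi$ or $P$. Each relation below follows from the hypothesis by a bounded number of such operations. So for large $C_0$, every error is at most $10^{-3}\Lambda\delta\le10^{-3}$.

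By hypothesis, each initial path has the same probability under $\Phi'$ as in \eqref{eq:Q}, up to $\delta$. In case (B) we use only paths of at most four states.

\paragraph{Step 1: Rooms.}
Let $v$ be a room vertex and $p=P(v,v)=(1-\kappa)/2$. The loop at $v$ has weight $\theta$. Put
\[
w_\pm=\frac{a_\pm(v)}{\pi(v)},\qquad\xi_\pm=\frac{P_\pm(v,v)/p-1}{\theta},\qquad M_k=w_+\xi_+^k+w_-\xi_-^k .
\]
The numbers $w_\pm,\xi_\pm$ are at most $2$ in absolute value. The constant paths at $v$ give
\[
\sum_\pm w_\pm(1+\theta\xi_\pm)^k\approx\tfrac12(1+\theta)^k+\tfrac12(1-\theta)^k,\qquad k=0,1,2,3 .
\]
Expanding the powers gives $(M_0,M_1,M_2,M_3)\approx(1,0,1,0)$. Now use the identity
\[
M_{k+2}=(\xi_++\xi_-)M_{k+1}-\xi_+\xi_-M_k .
\]
For $k=0$ it gives $\xi_+\xi_-\approx-1$, and for $k=1$ it gives $\xi_++\xi_-\approx0$. So $\xi_+^2\approx1$. Then $M_1\approx0$ and $M_0\approx1$ give $w_\pm\approx1/2$.

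For any state $s$, the path $(v,s)$ now gives $\bar P(v,s)\approx P(v,s)$. If $s$ is the first state of a corridor vertex, the edge $(v,s)$ has weight zero. The path $(v,v,s)$ then gives $\frac12\sum_\pm(1\pm\theta\xi_+)P_\pm(v,s)\approx P(v,s)$, so $P_+(v,s)\approx P_-(v,s)$. In summary, for such $s$,
\begin{equation}\label{eq:entry}
a_\pm(v)\approx\pi(v)/2,\qquad P_\pm(v,s)\approx P(v,s).
\end{equation}

\paragraph{Step 2: Corridors.}
We show that $\bar P\approx P$ entrywise. The rows of room vertices were handled in Step 1. Let $s_1,\dots,s_L$ be the states of a corridor vertex.

In case (A), take any room vertex $v$, and put $\Gamma_\pm=\prod_{h<L}P_\pm(s_h,s_{h+1})\le1$. By \eqref{eq:entry}, the path $(v,s_1,\dots,s_L)$ gives $(\Gamma_++\Gamma_-)/2\approx1$. So $\Gamma_\pm\approx1$, which handles the rows of $s_1,\dots,s_{L-1}$. Appending an arbitrary state $s$ to this path gives $\bar P(s_L,s)\approx P(s_L,s)$, because the first edge has weight zero.

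In case (B), every corridor is an equation, so it is entered only from rooms. Under $\Phi'$, the first transition lies outside the support of $P$ with probability at most $\delta$. Stationarity and \eqref{eq:entry} therefore give
\[
a_\pm(s_1)\approx\sum_{\text{room vertices }v}a_\pm(v)P_\pm(v,s_1)\approx\pi(s_1)/2 .
\]
For the same reason, both $a_\pm(s_h)$ and $a_\pm(s_{h+1})$ exceed $a_\pm(s_h)P_\pm(s_h,s_{h+1})$ by a number in $[0,\delta]$. As $L\le S$, we get $a_\pm\approx\pi/2$ at every state. Paths of two states then give $\bar P\approx P$.

In both cases, $P_\pm\approx P$ wherever $P$ equals $0$ or $1$, and so on all pairs that are not edges. For edges $e$ and states $s$, define
\[
d_e=\frac{P_+(e)-P_-(e)}{2P(e)},\qquad m_s=\frac{a_+(s)-a_-(s)}{\pi(s)} .
\]
Then $P_\pm(e)\approx P(e)(1\pm d_e)$ and $a_\pm(s)\approx\pi(s)(1\pm m_s)/2$, with $|d_e|,|m_s|\le2$. Since the rows of $P_\pm$ sum to one, every vertex $v$ satisfies
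\begin{equation}\label{eq:row}
\sum_{e'\text{ leaving }v}P(e')\,d_{e'}\approx0 .
\end{equation}
In case (B) we already know that $m_s\approx0$ for all $s$.

\paragraph{Step 3: Variables.}
If $s$ is a state of a vertex $v$ and $e'$ leaves $v$, then
\begin{equation}\label{eq:md}
m_s\,d_{e'}\approx0 .
\end{equation}
This is clear in case (B). In case (A), consider the path that starts at $s$ and ends with $e'$. Its probability is $\pi(s)P(e')$ in \eqref{eq:Q}, and $\approx\pi(s)P(e')(1+m_sd_{e'})$ under $\Phi'$.

Now let $v=(i,\sigma)$ be a variable vertex. In case (B) it is a single state. Let $e$ enter $v$ from a state $s$, and let $e'$ leave $v$. The path that starts with $e$, crosses $v$ and ends with $e'$ gives
\[
\tfrac12\sum_\pm(1\pm m_s)(1\pm d_e)(1\pm d_{e'})=1+m_sd_e+(m_s+d_e)d_{e'}\approx1+u_eu_{e'} .
\]
Put $\tilde d_e=m_s+d_e$. By \eqref{eq:md}, $\tilde d_e\,d_{e'}\approx u_eu_{e'}$ for all such $e,e'$.

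Let $e_*$ be the edge from $(\bar\imath,+)$ to $v$, and $e'_*$ the edge from $v$ to $(\bar\imath,+)$. Their weights are at least $1/6$ in absolute value. Since $|\tilde d_e|\le4$ and $|d_{e'}|\le2$, both $|\tilde d_{e_*}|$ and $|d_{e'_*}|$ are at least $1/200$. Define $y_v=u_{e'_*}/d_{e'_*}$, so that $1/12\le|y_v|\le200$. Taking first $e'=e'_*$ and then $e=e_*$ gives
\begin{equation}\label{eq:inout}
\tilde d_e\approx u_e\,y_v\quad\text{for $e$ entering }v,\qquad d_{e'}\approx u_{e'}/y_v\quad\text{for $e'$ leaving }v .
\end{equation}
By \eqref{eq:md} with $e'=e'_*$, we also have $m_s\approx0$ at every state of $v$.

\paragraph{Step 4: Equations.}
Let $v=(q,\sigma)$ be an equation vertex. Every edge $e'$ leaving $v$ enters a variable vertex $v'$, so $\tilde d_{e'}\approx u_{e'}y_{v'}$ by \eqref{eq:inout}. One of these edges has weight zero, and another has weight $\pm1/6$. They start at the same state, so their values $d_{e'}$ differ by at least $1/100$. One of the two is thus at least $1/200$ in absolute value. By \eqref{eq:md}, $m_s\approx0$ at every state of $v$.

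We now have $a_\pm\approx\pi/2$ at all states and $\tilde d_e\approx d_e$ on all edges. Apply both parts of \eqref{eq:inout} to the edge $(i,\sigma)\to(\bar\imath,\sigma')$. This gives $y_{(i,\sigma)}\,y_{(\bar\imath,\sigma')}\approx1$ for all signs. Setting $y_i=y_{(i,+)}$, we obtain $y_{(i,-)}\approx y_i$ and $y_iy_{\bar\imath}\approx1$.

By \eqref{eq:inout}, every edge into a variable $k$ has $d_e\approx u_ey_k$. By \eqref{eq:entry}, every edge into an equation has $d_e\approx0$. So $\Phi'\approx\Phi(y)$ entrywise. Finally, \eqref{eq:row} at $(q,+)$ reads
\[
\frac{\langle A_q,y\rangle}{6\max_i|A_{qi}/b_i|}\approx0,
\]
and the denominator is at most $6(S/\beta)\|A_q\|_\infty$. \qed

\end{document}
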